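# Predictive Models for Distributed Breeding

Claude

*Autonomous unpublished manuscript*

## A Cube Root Law for the Population Size

**Abstract**

A distributed breeder genetic algorithm without mutation is analyzed on ONEMAX with $n$ bits. Each of $M\le n$ breeders repeatedly crosses its own line with that of a neighbor and selects a new line from a family of constant size. For a class of translation invariant migration schedules, the smallest population that converges to the optimum is determined up to a constant factor. It is $\Theta(\sqrt n\ln n)$ on the hypercube and on tori of fixed dimension at least three, $\Theta(\sqrt{n\ln n})$ on the two-dimensional torus, and only $\Theta(n^{1/3}\ln n)$ on the ring. With a population of this order the ring needs $\Theta(n\ln n)$ function evaluations, and every schedule in the class needs $\Omega(n\ln n)$. The total response to selection on the ring is $\Theta(\min\{n,M^{3/2}\sqrt n\})$. The proofs treat the finite population with two-parent recombination. They assume neither linkage equilibrium nor a normal fitness distribution.

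## 1 Introduction

Mühlenbein and Schlierkamp-Voosen (1993) proposed to predict the behavior of genetic algorithms with the methods of animal breeding. They introduced the Breeder Genetic Algorithm (BGA) and a distributed version (DBGA), in which several breeders exchange individuals. For selection and recombination without mutation they studied three quantities: the number of generations until convergence, the total response $R_\infty$, and the smallest population $MinPop$ that reaches the optimum. Their answers were empirical laws for a single population. For ONEMAX they suggested that $MinPop$ grows like $\sqrt n\ln n$. Their paper makes no prediction for the DBGA.

The square root has since appeared in many analyses. The gambler's ruin model gives it under simplifying assumptions (Harik, Cantú-Paz, Goldberg & Miller, 1999). In rigorous work on algorithms that replace the parents by a vector of gene frequencies, $\sqrt n\ln n$ is the size at which selection overcomes genetic drift (Sudholt & Witt, 2019), (Witt, 2019). Rigorous work on migration topologies has dealt mainly with algorithms that use mutation (Lässig & Sudholt, 2014), (Frahnow & Kötzing, 2018). Peng and He (2026) bound the cost of breeding programs in which genotypes can be observed.

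Classical genetics suggests that the topology should hardly matter. In the theory of Robertson (1960), the total response of a small population is proportional to its effective size. Maruyama (1970) showed that the fixation probability of an additive gene with a given selective advantage is essentially unaffected by subdivision.

This paper answers two questions for a DBGA on ONEMAX with subpopulations of constant size.

- Given a migration schedule, how many individuals are needed to converge to the optimum?
- Must a saving in individuals be paid for with more function evaluations?

Theorem 1 computes $MinPop$ from the probability that two ancestral lineages have not yet met. It applies to translation invariant schedules for which this probability decays regularly. Table 1 lists the main cases. The topology changes the exponent, and the ring obtains its saving with the least possible order of evaluations.

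| Topology | $MinPop$ | Evaluations |
|---|---|---|
| hypercube; torus of fixed dimension $\ge3$ | $\Theta(\sqrt n\,\ln n)$ | $\Omega(n\ln n)$ |
| two-dimensional torus | $\Theta(\sqrt{n\ln n})$ | $\Omega(n\ln n)$ |
| ring | $\Theta(n^{1/3}\ln n)$ | $\Theta(n\ln n)$ |

Table 1: The algorithm of section 2 on ONEMAX. Evaluations refer to the best choice of $M\le n$.

The reason is that selection by rank does not give a gene a fixed advantage. If two mates differ at $d$ loci, each of these loci gets an advantage of order $1/\sqrt d$. On a ring, neighbors become related, and $d$ falls to about $n/\sqrt t$ after $t$ rounds. By then drift has acted only over distances of about $\sqrt t$. Selection takes over when $\sqrt t/\sqrt d\approx1$, that is, at the distance $n^{1/3}$.

Both extreme topologies are classical mating systems. The hypercube has the pedigree of Wright's maximum avoidance of inbreeding, and the ring has that of circular mating. Kimura and Crow (1963) compared the two without selection.

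Section 2 defines the algorithm. Section 3 analyzes a single cross, section 4 the distance between mates, and section 5 a single locus. The population size is determined in section 6. Sections 7 and 8 give the number of generations and the total response on the ring.

## 2 A formal description of the algorithm

The original description of the DBGA leaves open how a migrant is used. We study the version in which the migrant is crossed with the resident line and their offspring found the new subpopulation. It is given by

$$DBGA=(\Gamma,(\sigma_t),N,T,\tau).$$

The breeders are the elements of an abelian group $\Gamma$ of order $M$, where $2\le M\le n$. The *migration schedule* $\sigma_0,\sigma_1,\dots$ is a fixed sequence of nonzero elements of $\Gamma$. The subpopulation size $N\ge2$, the truncation threshold $T$ and the migration interval $\tau\ge1$ are constants. The fitness $f(x)$ is the number of ones in $x\in\{0,1\}^n$.

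### 2.1 Recombination and selection

At time $t$ breeder $v$ holds one string $x_v(t)$, its *line*. The initial lines are independent and uniform. In round $t$ every breeder $v$ independently does the following.

1. It creates $N$ offspring by uniform crossover of the *mates* $x_v(t)$ and $x_{v+\sigma_t}(t)$. The mates are then discarded.
2. These offspring form the first of $\tau$ generations of a BGA without mutation. This BGA uses truncation selection, random mating and uniform crossover, and it retains the best individual of its run. Ties are broken at random.
3. The best individual of the run becomes $x_v(t+1)$.

For $\tau=1$ the breeder simply keeps the best of $N$ offspring. The total population is $NM$, and a round costs $\Theta(M)$ evaluations. As in (Mühlenbein & Schlierkamp-Voosen, 1993), $MinPop$ is the smallest total population that converges to the optimum with probability at least $60\%$.

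Let $D_t(u,w)$ be the Hamming distance between $x_u(t)$ and $x_w(t)$. Put

$$d_t(v)=D_t(v,v+\sigma_t),\qquad d_t=\max_v d_t(v).$$

A mating is *discordant* at a locus if the mates differ there. Let $Y_t$ be the number of lines with a one at a given locus. Every line takes part in exactly two matings, so

$$Y_{t+1}-Y_t=\sum_{\text{discordant matings}}\bigl(\text{new allele}-\tfrac12\bigr).\tag{1}$$

### 2.2 Migration

We always assume that any $r$ consecutive shifts generate $\Gamma$, for some $r\le n$. This has the following consequence.

**(F)** If a locus is not fixed, it has a discordant mating within the next $r$ rounds.

Indeed, otherwise its configuration stays unchanged and is invariant under $r$ consecutive shifts, so it is constant.

The *torus* of fixed dimension $\kappa$ is $\mathbb Z_a^\kappa$, with $\sigma_t$ running cyclically through the unit vectors. The *ring* is the case $\kappa=1$. The *hypercube* is $\mathbb Z_2^\kappa$ with the same schedule and $\kappa=\log_2M$.

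### 2.3 The profile of a schedule

A *lineage* is a random walk backward in time. From site $v$ at time $s+1$ it moves to $v$ or $v+\sigma_s$ at time $s$, each with probability $1/2$. Start independent lineages at $v$ and $v+\sigma_t$ at time $t$. Let $h_{t,k}$ be the probability that they have not met after $k$ steps. It does not depend on $v$.

A *profile* is a nonincreasing function $h:[0,\infty)\to(0,1]$ such that $h=1$ on $[0,1]$ and $\sqrt k\,h(k)$ is nondecreasing. Put $H(k)=k\,h(k)$. For $\lambda\ge1$ we have

$$h(k/\lambda)\le\sqrt\lambda\,h(k),\qquad \sqrt\lambda\,H(k)\le H(\lambda k)\le\lambda H(k).\tag{2}$$

For integers $k\ge1$ this gives $H(k)\le\sum_{j<k}h(j)\le3H(k)$.

A schedule *has profile $h$ with constant $K\ge1$* if, for all integers $1\le k\le t$,

$$h_{t,k}\le K\,h(k),\qquad\text{and}\qquad h_{t,k}\ge h(k)/K\ \text{ whenever }H(k)\le M/K.\tag{3}$$

The *critical time* $t_*$ and the *critical size* $\ell$ are defined by

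$$t_*H(t_*)=n,\qquad \ell=H(t_*).\tag{4}$$

Then $\ell^2=n\,h(t_*)$ and $n^{1/3}\le\ell\le n^{1/2}$.

Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ depend only on $N$, $\tau$ and, where a profile is assumed, $K$. They may change from line to line. The sign $\asymp$ means equality up to such constants.

## 3 Selection within a family

Suppose the mates differ at $d\ge1$ loci. On these loci the first generation consists of independent uniform strings. Hence the law $\nu_d$ of the new line on these loci depends only on $d$. It has three properties.

- **(S1)** It is invariant under permutations of the loci.
- **(S2)** Its number of ones is stochastically at least that of the better of two independent uniform strings.
- **(S3)** Its density with respect to the uniform law is at most $L=((N+1)!)^\tau$.

The first two are immediate. For (S3), impose a fixed ranking in each generation, regardless of fitness. The output is then uniform. The true output is the output for one of at most $L$ sequences of rankings.

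Let $\Pi_\beta$ be the law of independent bits with mean $\frac12+\beta$. Domination always refers to the coordinatewise stochastic order.

**Lemma 1** *Restrict $\nu_d$ to $m\ge1$ of the $d$ loci.*

*(a) The restriction dominates $\Pi_\beta$ if $0\le\beta\le c/(\sqrt d+m)$.*

*(b) If $m\le c\sqrt d$, the restriction is dominated by $\Pi_\beta$ with $\beta=C/\sqrt d\le1/4$.*

**Proof:** Two permutation invariant laws are ordered if their numbers of ones are ordered. This is the case if the difference of their densities, as a function of that number, changes sign only from minus to plus.

(a) By (S1) and (S2) it suffices to treat the better of two uniform strings. At a string with $m/2+y$ ones, its restriction has density

$$g(y)=2P(W<y)+P(W=y),$$

where $W$ is a sum of $2d-m$ independent fair steps $\pm\frac12$. The function $g-1$ is odd. For the possible values $y>0$,

$$g(y)-1\ge\tfrac12P(|W|\le y)\ge c\min\{1,y/\sqrt d\}\ge\gamma y,\qquad\gamma=\frac{c}{\sqrt d+m}\le\frac1m .$$

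So $g$ dominates the probability density $1+\gamma y$.

The density of $\Pi_\beta$ is $q(y)=(1+2\beta)^{m/2+y}(1-2\beta)^{m/2-y}$. If $\beta\le\gamma/16$, then $q(y+1)-q(y)\le8\beta e^{2\beta m}\le\gamma$. Thus $1+\gamma y-q(y)$ is nondecreasing, and $1+\gamma y$ dominates $q$.

(b) Let $\psi(i)\le L$ be the density of $\nu_d$ at strings with $i$ ones. The restriction has density $g(i)=E\,\psi(i+B)$ with $B\sim\mathrm{Bin}(d-m,\frac12)$. Therefore

$$|g(i+1)-g(i)|\le2L\max_jP(B=j)\le C/\sqrt d .$$

Since $g$ has mean one and $m\le c\sqrt d$, we get $g\ge1/2$. Hence $g(i+1)/g(i)\le1+2C/\sqrt d$. The corresponding ratio for $\Pi_\beta$ is at least $1+4\beta$, which proves the claim. ∎

Take $m=1$, and note that an upper bound is trivial for bounded $d$. A discordant locus then receives a one with probability $\frac12+b(d)$, where $b(d)\asymp1/\sqrt d$. Let $\bar f_t$ be the mean fitness of the lines. By (1), the response to selection is

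$$E[\bar f_{t+1}-\bar f_t\mid\text{past}]\asymp\frac1M\sum_v\sqrt{d_t(v)}.\tag{5}$$

**Lemma 2** *From any state, the expected number of future discordant matings at a given locus is at most $4M^2$. In particular, all lines eventually become equal with probability one.*

**Proof:** Given the past, the terms in (1) are independent, equal to $\pm\frac12$, and have nonnegative means. If there are $Q_t$ terms, then $E[Y_{t+1}^2-Y_t^2\mid\text{past}]\ge Q_t/4$. Sum over $t$, and use $Y_t\le M$ and (F). ∎

The *one-locus model* with coefficients $\beta_t\in[0,\frac14]$ consists of bits $y_v(t)$, which start independent and fair. If $y_v(t)=y_{v+\sigma_t}(t)$, then $y_v(t+1)$ takes this value. Otherwise it is one with probability $\frac12+\beta_t$, independently for different $v$. This is a biased voter model.

**Lemma 3** *Fix $m$ loci and a deterministic sequence $(\beta_s)$. The DBGA can be coupled with $m$ independent one-locus models in either of the following ways.*

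*(a) We have $x(t)\ge y(t)$ on these loci, provided $\beta_s\le c/(\sqrt{d_s}+m)$ for all $s<t$.*

*(b) We have $x(t)\le y(t)$ on these loci, provided $m\le c\sqrt{d_s(v)}$ and $\beta_s\ge C/\sqrt{d_s(v)}$ for all $v$ and all $s<t$.*

**Proof:** Start with equal values. While the proviso holds, Lemma 1 compares a round of the DBGA with a step of the $m$ independent models from the same state. That step is monotone in the state, so the order can be preserved. Once the proviso fails, let the processes continue independently. ∎

## 4 The distance between mates

Without selection, expected distances obey the linear recursion for identity by descent (Kimura & Crow, 1963). We now bound the accumulated effect of selection on this recursion.

Fix $v$ and $t$, and start independent lineages at the two mates. Let $P_j(u,w)$ be the probability that they are at $u$ and $w$ after $j$ steps and have not met. Thus $\sum_{u\ne w}P_j(u,w)=h_{t,j}$.

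**Lemma 4** *There is an event $\mathcal E$ of probability at least $1-n^{-6}$ on which the following holds. All initial distances are at least $n/3$. For all $v$ and $0\le k\le t\le n^4$,*

$$\Bigl|d_t(v)-\sum_{u\ne w}P_k(u,w)D_{t-k}(u,w)\Bigr|\le C\sum_{j<k}h_{t,j}\sqrt{d_{t-1-j}}+C\sqrt n\ln n,\tag{6}$$

$$f(x_v(t))\le\tfrac23n+C\sum_{s<t}\sqrt{d_s}.\tag{7}$$

**Proof:** For $u\ne w$ write

$$D_{s+1}(u,w)=\frac14\sum_{u'\in\{u,u+\sigma_s\}}\ \sum_{w'\in\{w,w+\sigma_s\}}D_s(u',w')+e_s(u,w).$$

Suppose first that both new lines were unselected offspring. Then $e_s(u,w)$ would be a centered sum of at most $2d_s$ independent indicators. Hoeffding's lemma would give $E\exp(|e_s(u,w)|/\sqrt{d_s})\le2e^{1/4}<3$. By (S3), the true process therefore satisfies

$$E\bigl[\exp(|e_s(u,w)|/\sqrt{d_s})\mid\text{past}\bigr]\le3L^2 .$$

If $d_s=0$, all errors vanish.

Since $D_s(u,u)=0$, iteration shows that the difference in (6) equals $\sum_{j<k}\sum_{u\ne w}P_j(u,w)\,e_{t-1-j}(u,w)$. Put $s=t-1-j$. The weights $P_j(u,w)\sqrt{d_s/n}$ are known at time $s$ and sum to at most one. Hölder's inequality gives

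$$E\Bigl[\exp\Bigl(\frac1{\sqrt n}\sum_{u\ne w}P_j(u,w)|e_s(u,w)|\Bigr)\Bigm|\text{past}\Bigr]\le(3L^2)^{h_{t,j}\sqrt{d_s/n}}.$$

Divide each exponential by its bound and multiply over $s=t-k,\dots,t-1$. The product has mean at most one. By Markov's inequality, (6) fails with probability at most $n^{-20}$.

Similarly, $f(x_u(s+1))$ is the mean fitness of the two mates plus an error with the same exponential moment bound. The same argument with a single lineage gives

$$f(x_v(t))\le\max_uf(x_u(0))+C\sum_{s<t}\sqrt{d_s}+C\sqrt n\ln n .$$

Chernoff bounds control the initial fitness values and distances. A union bound completes the proof. ∎

From here to the end of the proof of Theorem 1, the schedule has profile $h$.

**Lemma 5** *There are constants $A$ and $c_0\in(0,1)$ such that the following holds on $\mathcal E$.*

*(a) For $t\le n^4$ we have $d_t\le A\,n\,h(\min\{t,t_*\})$. In particular, $d_t\le A\ell^2$ for $t_*\le t\le n^4$.*

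*(b) No line is optimal at any time $t\le c_0t_*$.*

*(c) Let $t_1\ge0$ be the largest integer with $t_1\le c_0t_*$ and $H(t_1)\le M/K$. Then $d_t(v)\ge c\,n\,h(t)$ for all $v$ and $t\le t_1$.*

**Proof:** (a) Use induction on $t$, and put $\mu=\min\{t,t_*\}$. For $\mu<2$ the claim holds if $A\ge2$. Otherwise apply (6) with $k=\lfloor\mu/2\rfloor\ge\mu/4$. By induction and (2), $d_s\le2An\,h(\mu)$ for $t-k\le s<t$. All distances are at most $n$, so

$$d_t\le2Kn\,h(\mu)+C\,H(\mu)\sqrt{An\,h(\mu)}+C\sqrt n\ln n .$$

By (4), $H(\mu)^2\le\ell^2\le n\,h(\mu)$. Also $\sqrt n\ln n=o(\ell^2)$. Hence $d_t\le C(1+\sqrt A)\,n\,h(\mu)$, which closes the induction for large $A$.

(b), (c) The case $t=0$ is clear. Let $1\le t\le t_*$. By (2), $h(i)\le h(t)\sqrt{2t/(i+1)}$ for $0\le i<t$. Insert this and (a) into the sums of Lemma 4:

$$\sum_{s<t}\sqrt{d_s}\le C\,t\sqrt{n\,h(t)},\qquad\sum_{j<t}h_{t,j}\sqrt{d_{t-1-j}}\le C\,h(t)\,t\sqrt{n\,h(t)}.$$

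Here $t\sqrt{n\,h(t)}=\sqrt{n\,tH(t)}\le n\sqrt{t/t_*}$. For small $c_0$, (7) now gives (b). For $t\le t_1$, (6) with $k=t$ gives

$$d_t(v)\ge\frac{n\,h(t)}{3K}-C\sqrt{c_0}\,n\,h(t)-C\sqrt n\ln n .$$

This proves (c) for small $c_0$. ∎

If $M<K$, then $t_1=0$. Otherwise $t_1\ge1$, and the maximality of $t_1$ gives

$$H(t_1)\asymp\min\{\ell,M\}.\tag{8}$$

## 5 Drift and selection at a single locus

### The neutral model

The one-locus model with $\beta_t=0$ can be built from arrows (Holley & Liggett, 1975). Each site at time $s+1$ points to one of its two parent sites, chosen independently and uniformly, and copies its bit. Paths along the arrows are lineages, and they merge when they meet.

**Lemma 6** *Let $1\le k\le t$. Let $F$ be the set of sites at time $t$ that have the same ancestor at time $t-k$ as a given site. Then $E|F|\le CH(k)$ and $E|F|^2\le CH(k)^2$. If $H(k)\le M/K$, then also $E|F|\ge cH(k)$.*

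**Proof:** Let $\xi_w(s)$ be the number of descendants at time $s$ of site $w$ at time $t-k$. By (1) it is a martingale. A mating whose mates have different ancestors adds $1/4$ to the variance of two of these martingales. Since $M\,E|F|=\sum_wE\,\xi_w(t)^2$,

$$E|F|=1+\frac12\sum_{j<k}h_{t-k+j,\,j}.\tag{9}$$

With (3) this gives both bounds on the mean.

Let $\gamma=(\gamma_0,\dots,\gamma_j)$ be a path backward from time $t$, and let $X$ be a lineage started at site $0$ at time $t$. Define

$$\mathrm{cap}(\gamma)=\sum_uP(u+X\text{ meets }\gamma)=E\,\#\{\gamma_i-X_i:0\le i\le j\}.\tag{10}$$

Let $X'$ be an independent copy of $X$. Let $S$ be the number of distinct values of $X'_i-X_i$ for $0\le i\le k$. Then $\mathrm{cap}(X')=E[S\mid X']$ and $ES=E|F|$.

If the value at step $j$ is new, it differs from the values at steps $i,\dots,j-1$ for each $i\le j$. The latter event is independent of the first $i$ steps. Therefore

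$$ES^2\le2\sum_iP(\text{the value at step }i\text{ is new})\cdot E\,\#\{\text{values at steps }i,\dots,k\}\le CH(k)^2,$$

where (9) is used for both factors.

Three merging lineages can be built from three independent walks, each followed until it hits a path already built. If all three merge, one of the walks meets both others. Sum over the two free starting points and use translation invariance. This gives $E|F|^2\le3E\,\mathrm{cap}(X')^2\le3ES^2$. ∎

The next argument is in the spirit of (Bramson & Griffeath, 1980).

**Lemma 7** *If $t\ge1$ and $H(t)\le M/K$, the sites at time $t$ have at most $CM/H(t)$ ancestors at time $0$ in expectation.*

**Proof:** Let $\rho_k$ be the supremum over $t\ge k$ of the probability that a given site at time $t-k$ has a descendant at time $t$. Suppose $H(k)\le M/K$, and write $k=i+j$ with $j\ge1$.

The $j$ earlier rounds partition the sites at time $t-i$ into sets $F$ with a common ancestor. This partition is independent of the $i$ later rounds. A set $F$ has a descendant at time $t$ with probability at most $\min\{1,\rho_i|F|\}$. So the expected fraction of ancestors at time $t-k$ is at most $E\min\{1/|F|,\rho_i\}$, where $F$ is the set containing a given site.

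By Lemma 6 and the Paley–Zygmund inequality, $P(|F|\ge cH(j))\ge c_1$ for a constant $c_1\in(0,1)$. Hence

$$\rho_k\le(1-c_1)\rho_i+C/H(j).$$

Put $\varepsilon=c_1/4$. For $k\ge1/\varepsilon$ take $j=\lceil\varepsilon k\rceil$. Then $H(j)\ge\varepsilon H(k)$ and $H(i)\ge(1-2\varepsilon)H(k)$ by (2). Since $(1-c_1)/(1-2\varepsilon)<1$, induction gives $\rho_k\le C'/H(k)$ for a large constant $C'$. The cases $k<1/\varepsilon$ are trivial. ∎

**Lemma 8** *In the neutral model, for $t\ge1$, $\theta>0$ and $I\subseteq\Gamma$,*

$$E\exp\Bigl(-\theta\sum_{v\in I}y_v(t)\Bigr)\le e^{-\theta|I|/4}+e^{-c|I|/H(t)}.$$

**Proof:** Draw $q$ independent uniform sites from $I$, where $q$ is Poisson with mean $\theta|I|$. The left side is the probability that all of them carry a zero at time $t$.

Let $\Lambda$ be the mean capacity of a lineage from time $t$ to time $0$. By Lemma 6, $1\le\Lambda\le CH(t)$. Treat the sampled sites one after another. For each, reveal the arrows along its lineage. Stop when the path hits an earlier revealed path, when its capacity exceeds $4\Lambda$, or when it reaches time $0$. By (10) a step adds at most one to the capacity. So every revealed path has capacity at most $5\Lambda$.

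Suppose there are at most $|I|/(20\Lambda)$ earlier paths. A fresh lineage from a uniform site of $I$ hits one of them with probability at most $1/4$. Its capacity exceeds $4\Lambda$ with probability at most $1/4$. With conditional probability at least $1/2$ it therefore reaches a new site at time $0$, whose bit is an independent fair coin.

Given $q$, the probability of finding only zeros is thus at most $(3/4)^q+(3/4)^{|I|/(20\Lambda)}$. Now average over $q$. ∎

### The model with selection

Part (a) of the next lemma is a form of the invariance found by Maruyama (1970): its first bound does not involve the schedule.

**Lemma 9** *Let $Y_t$ count the ones in the one-locus model.*

*(a) Let $\beta_t\ge\beta>0$ for $t\ge t_0$, and start from any state at time $t_0$. The ones die out with probability at most $e^{-4\beta Y_{t_0}}$. The locus is still not fixed at time $t_0+rk$ with probability at most $e^{4\beta M}(1-2\beta^2)^k$.*

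*(b) Let all coefficients equal $\beta$. If $t\ge1$ and $H(t)\le M/K$, then*

$$P(Y_t=0)\ge\exp\bigl(-CM\,(\beta+\beta^2H(t)+1/H(t))\bigr).$$

**Proof:** (a) The new allele $z$ of a discordant mating satisfies

$$Ee^{-4\beta(z-1/2)}\le\cosh2\beta-2\beta\sinh2\beta\le1-2\beta^2 .$$

Let $Q$ count the discordant matings between times $t_0$ and $t$. By (1), $e^{-4\beta Y_t}(1-2\beta^2)^{-Q}$ is a supermartingale. Optional stopping gives the first claim. Markov's inequality and (F) give the second.

(b) Consider a history up to time $t$ with $Q$ discordant matings. By (1), its probability divided by its neutral probability is

$$(1-4\beta^2)^{Q/2}\Bigl(\frac{1+2\beta}{1-2\beta}\Bigr)^{Y_t-Y_0}\ge e^{-4\beta^2Q-8\beta M}.$$

In the neutral model, $Q$ is at most the number $Q'$ of matings whose mates have different ancestors at time $0$. The number $Q'$ depends only on the arrows, and $EQ'=M\sum_{s<t}h_{s,s}\le CMH(t)$.

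Let $V$ be the number of ancestors at time $0$ of the sites at time $t$. Given the arrows, $Y_t=0$ has probability $2^{-V}$. Hence

$$P(Y_t=0)\ge e^{-8\beta M}\,E\bigl[e^{-4\beta^2Q'}2^{-V}\bigr].$$

Apply Jensen's inequality and Lemma 7. ∎

## 6 The minimal population size

**Theorem 1** *Run the DBGA of section 2 on ONEMAX, with constant $N$ and $\tau$ and with $2\le M\le n$. Let the schedule have profile $h$ with constant $K$, and define $t_*$ and $\ell$ by (4). Let $Z$ be the number of loci at which the allele one is eventually lost.*

*(a) We have $c\,n\,e^{-CM/\ell}-1/n\le EZ\le C\,n\,e^{-cM/\ell}+1/n$.*

*(b) If $M\ge C\ell\ln n$, the population converges to the optimum with probability at least $1-1/n$.*

*(c) If $M\le c\,\ell\ln n$, then with probability at least $1-1/n$ the optimum is never generated.*

*(d) For every $M$, with probability at least $1-1/n$, the optimum is generated neither in the first $c\,t_*$ rounds nor in the first $c\,n\ln n$ evaluations.*

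**Proof:** *Sufficient size.* Put $t_0=\lceil t_*\rceil$. Take $\beta_t=0$ for $t<t_0$ and $\beta_t=\beta=c/\ell$ afterwards, with $c$ small. By Lemma 3(a) and Lemma 5(a), any given locus dominates this one-locus model on $\mathcal E$ up to time $n^4$.

By Lemma 9(a) and Lemma 8 with $I=\Gamma$, the model loses its ones with probability at most

$$Ee^{-4\beta Y_{t_0}}\le2e^{-cM/\ell}.$$

We have $\beta M\le n^{2/3}$ and $\beta^2n^2\ge cn$. By Lemma 9(a), the model is therefore fixed at time $t_0+rn^2\le n^4$, except with probability $e^{-cn}$.

So the given locus of the DBGA is fixed at one by time $n^4$, except with probability $2e^{-cM/\ell}+2n^{-6}$. Summing over the loci gives (b) and the upper bound in (a).

*Necessary size.* If $M<K$, each locus independently lacks the allele one from the start with probability $2^{-M}\ge c$. Then (c) and the lower bound in (a) are immediate.

Let $M\ge K$. On $\mathcal E$, Lemma 5(c) gives $d_t(v)\ge c\,\ell^2$ for all $v$ and $t\le t_1$. Take any $m=\lfloor n^{1/4}\rfloor$ loci, and note that $m=o(\ell)$. By Lemma 3(b), on $\mathcal E$ they are dominated up to time $t_1$ by independent one-locus models with $\beta=C/\ell\le C/H(t_1)$.

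By Lemma 9(b) and (8), each of these models has lost its ones at time $t_1$ with probability

$$p\ge e^{-CM/H(t_1)}\ge c\,e^{-CM/\ell}.$$

Each locus of the DBGA is therefore lost with probability at least $p-n^{-6}$. This completes (a).

If $M\le c\,\ell\ln n$ with small $c$, then $p\ge c\,n^{-1/8}$ and $(1-p)^m\le n^{-6}$. Except with probability $2n^{-6}$, the event $\mathcal E$ holds and some locus is lost at time $t_1$. The optimum cannot be generated later. Nor was it generated earlier: its breeder would have kept it as the new line, contrary to Lemma 5(b). This proves (c).

*Time.* The claim on rounds in (d) follows from Lemma 5(b) in the same way. If (c) does not apply, these rounds cost at least $c\,t_*\ell\ln n=c\,n\ln n$ evaluations. ∎

It remains to compute the profiles.

| Topology | $h(k)$ for $k\ge1$ | order of $t_*$ | order of $\ell$ |
|---|---|---|---|
| ring | $k^{-1/2}$ | $n^{2/3}$ | $n^{1/3}$ |
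| two-dimensional torus | $1/(1+\frac12\ln k)$ | $\sqrt{n\ln n}$ | $\sqrt{n/\ln n}$ |
| hypercube; torus of fixed dimension $\ge3$ | $1$ | $\sqrt n$ | $\sqrt n$ |

Table 2: Profiles and critical scales.

**Theorem 2** *The schedules in table 2 have the listed profiles, with $K$ independent of $M$. Hence, for constant $N$ and $\tau$, $MinPop$ on ONEMAX has the order given in table 1.*

**Proof:** We use the last visit decomposition of Dvoretzky and Erdős (1951). By cyclic symmetry of the coordinates, $h_{t,k}=h_k$ does not depend on $t$.

Start two independent lineages at the same site. Let $u_j$ be the probability that they coincide after $j$ steps. Let $q_k$ be the probability that they coincide at none of the steps $1,\dots,k$. Then $q_0=1$, $q_{k+1}=h_k/2$, and

$$\sum_{j=0}^ku_j\,q_{k-j}=1.\tag{11}$$

A coordinate of their difference that has been updated $i$ times is zero with probability

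$$\frac1a\sum_{l=0}^{a-1}\cos^{2i}(\pi l/a)\asymp(i+1)^{-1/2}+1/a .$$

So $u_j$ is nonincreasing. On a torus, $u_j\asymp(j+1)^{-\kappa/2}+1/M$, with constants depending on $\kappa$. On the hypercube, $u_j=\max\{2^{-j},1/M\}$. In every case

$$G_k:=\sum_{j\le k}u_j\asymp1/h(k)+k/M .$$

Since $q_k$ is nonincreasing, (11) gives $q_k\le1/G_k\le Ch(k)$.

For the lower bound, apply (11) at time $(\lambda+1)k$ for an integer $\lambda\ge1$:

$$1\le G_{\lambda k}\,q_k+u_{\lambda k}\sum_{i<k}q_i\le G_{\lambda k}\,q_k+C\lambda^{-1/2}+CH(k)/M .$$

Fix $\lambda$ large. If $H(k)/M$ is small enough, the last two terms sum to at most $1/2$, and $G_{\lambda k}\le C/h(k)$. Hence $q_k\ge c\,h(k)$. By (2), passing from $k$ to $k+1$ changes only the constants. This proves (3).

Consecutive available values of $M$ have bounded ratios. So Theorem 1(b) and (c) give $MinPop\asymp\ell\ln n$. ∎

## 7 The number of generations on the ring

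On the ring, $\ell=n^{1/3}$ and $t_*=\ell^2$. We show that the lower bounds of Theorem 1(d) are attained. The argument uses a feedback: as zeros become rare, mates become more similar, and selection on each remaining zero becomes stronger.

Put $t_0=\lceil t_*\rceil$ and $\beta=c_2/\ell$, where $c_2$ is a small constant fixed below. The next lemma uses the path crossing argument familiar from one-dimensional particle systems (Durrett, 1988).

**Lemma 10** *In the one-locus model on the ring, let $\beta_s=0$ for $s<t_0$ and $\beta_s\ge\beta$ afterwards. For $t>t_0$ put $B=\sum_{t_0\le s<t}\beta_s$. Then*

$$P(y_v(t)=0)\le C\exp(-c\min\{B,M\}/\ell).$$

**Proof:** Let site $u$ at time $s+1$ point only to $u$, only to $u+1$, or to both, with probabilities $\frac12-\beta_s$, $\frac12-\beta_s$ and $2\beta_s$. A site carries a one exactly when it points to a one. This realizes the model. Extend the arrows periodically to $\mathbb Z$.

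Follow the leftmost and the rightmost path from $v$ at time $t$ back to time $t_0$. Each has independent steps in $\{0,1\}$. Their endpoints have means $z-B$ and $z+B$, where $z=v+(t-t_0)/2$. By Hoeffding's inequality, the endpoints enclose $[z-B/2,z+B/2]$, except with probability

$$2\exp\Bigl(-\frac{B^2}{2(t-t_0)}\Bigr)\le2e^{-\beta B/2}.$$

Fix a set $I$ of $\min\{\lfloor B\rfloor,M\}$ consecutive integers in this interval. Using the same arrows, start the model on the ring at time $t_0$ with only those ones of $y(t_0)$ that lie in $I$. By Lemmas 8 and 9(a), they die out with probability at most $2e^{-c|I|/\ell}$.

If they survive, some path leads from a site at time $t$ to a one in $I$ at time $t_0$. If $I$ is enclosed, this path must meet one of the two extreme paths, because the difference of two paths changes by at most one per step. Then $v$ is connected to a one, and $y_v(t)=1$. ∎

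**Theorem 3** *Run the DBGA on ONEMAX on a ring, with constant $N$ and $\tau$ and with $Cn^{1/3}\ln n\le M\le n$. With probability at least $1-2/n$ it converges to the optimum after $\Theta(n^{2/3})$ generations. For $M=\lceil Cn^{1/3}\ln n\rceil$ this takes $\Theta(n\ln n)$ evaluations.*

**Proof:** The lower bounds are Theorem 1(d). For the upper bound put

$$m=\lceil20\ln n\rceil,\qquad J=\lceil\log_2\ln n\rceil,\qquad U_j=A\ell^24^{-j},\qquad\Delta_j=\lceil A't_*2^{-j}\rceil,$$

where $A'\ge1$ is a constant chosen below. Let $T_0=t_0$ and $T_{j+1}=T_j+2\Delta_j$. Then $T_J=O(t_*)$. For $j\le J$ we have $m\le\sqrt{U_j}$. So we can fix $c_2$ such that the coefficient $2^j\beta$ satisfies the proviso of Lemma 3(a) for up to $m$ loci whenever $d_s\le U_j$.

Let $\mathcal E_j$ be the event that $\mathcal E$ holds and that $d_t\le U_i$ for all $i\le j$ and $T_i\le t\le n$. By Lemma 5(a), $\mathcal E_0=\mathcal E$. We claim that

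$$P(\mathcal E_j\setminus\mathcal E_{j+1})\le n^{-17}\qquad(j<J).\tag{12}$$

For $s\ge t_0$ take $\beta_s=2^i\beta$, where $i\le j$ is largest with $T_i\le s$. Take $\beta_s=0$ for $s<t_0$. On $\mathcal E_j$, any $m$ loci dominate independent one-locus models with these coefficients up to time $n$.

For $t\ge T_j+\Delta_j$ we have $B\ge(j+1)A'c_2\ell$. Given a constant $\eta>0$, Lemma 10 and the assumption on $M$ show that, for large $A'$,

$$P(y_v(t)=0)\le p:=\eta\,8^{-j}.$$

Let $g$ be the number of zeros of $x_v(t)$, where $T_j+\Delta_j\le t\le n$. The domination gives $E\bigl[\binom gm;\mathcal E_j\bigr]\le\binom nmp^m$. By Markov's inequality,

$$P(g\ge e\,np+m,\ \mathcal E_j)\le e^{-m}\le n^{-20}.$$

Outside an event of probability $n^{-17}$, all lines at all these times therefore have at most $3np$ zeros. All distances between them are then at most $6np$.

Now let $T_{j+1}\le t\le n$. Apply (6) with $k=\lfloor\varepsilon t_*4^{-j}\rfloor\le\Delta_j$, for a constant $\varepsilon\in(0,1)$:

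$$d_t\le\frac{6Knp}{\sqrt k}+C\sqrt{kU_j}+C\sqrt n\ln n\le\Bigl(\frac{C\eta}{\sqrt\varepsilon}+C\sqrt\varepsilon+o(1)\Bigr)U_j .$$

Choose $\varepsilon$ small, then $\eta$ small, and then $A'$ large. The right side is at most $U_j/4=U_{j+1}$. This proves (12).

Finally take the coefficients for $j=J$, and wait $C't_*$ further rounds after $T_J$. Since $2^J\ge\ln n$, we get $B\ge C'c_2\ell\ln n$. For large $C'$, Lemma 10 bounds the probability of a zero by $n^{-4}$. The lines contain at most $n^2$ bits. So all lines are optimal, except with probability $n^{-2}+n^{-6}+Jn^{-17}\le1/n$. ∎

## 8 The total response to selection

Let $R_\infty$ be the expected final fitness minus $n/2$. The upper bound in the next theorem needs no profile.

**Theorem 4** *Run the DBGA on ONEMAX, with constant $N$ and $\tau$ and with $2\le M\le n$. For every schedule in which any $r$ consecutive shifts generate $\Gamma$,*

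$$R_\infty\le C\sqrt{rn}\;M^{3/2}.$$

*Convergence to the optimum with probability $60\%$ therefore requires $M\ge c\,(n/r)^{1/3}$. On the ring,*

$$R_\infty\asymp\min\{n,\ M^{3/2}\sqrt n\}.$$

**Proof:** Divide time into blocks of $8rM^2$ rounds, numbered $i=0,1,\dots$ By (F), a locus that stays unfixed throughout a block has at least $8M^2$ discordant matings in it. By Lemma 2 this has conditional probability at most $1/2$.

So a locus is unfixed at the start of block $i$ with probability at most $2^{-i}$. By Lemma 2 again, the expected sum of $d_t(v)$ over the $8rM^3$ matings of this block is at most $4nM^22^{-i}$. By (5) and the Cauchy–Schwarz inequality, the block contributes at most

$$\frac CM\sqrt{8rM^3\cdot4nM^22^{-i}}$$

to $R_\infty$. Summing over $i$ gives the upper bound. The probability of converging to the optimum is at most $1/2+R_\infty/n$, which gives the second claim.

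On the ring $r=1$, and trivially $R_\infty\le n/2$. It remains to prove the lower bound. If $M<K$, the first round contributes $c\sqrt n$ by (5), which suffices. Otherwise (5) and Lemma 5(c) show that the first $t_1$ rounds contribute at least

$$c\,t_1\sqrt{n\,h(t_1)}=c\sqrt n\,H(t_1)^{3/2}.$$

All other rounds contribute nonnegative amounts. Now use (8). ∎

**Remark:** Among schedules with bounded $r$, the ring gives the largest total response up to a constant factor. It also gives the smallest $MinPop$ up to a factor $O(\ln n)$.

## 9 Conclusion

For the distributed algorithm studied here, the population size can be predicted from the pedigree alone. If the schedule has profile $h$, one solves $t_*^2h(t_*)=n$ and obtains $MinPop\asymp(n/t_*)\ln n$. Well mixed schedules give the order $\sqrt n\ln n$ that Mühlenbein and Schlierkamp-Voosen observed for a single population. The ring needs only $n^{1/3}\ln n$ individuals and still converges in $O(n\ln n)$ evaluations. Mating relatives concentrates selection on fewer loci, while distant parts of the ring preserve the remaining variation.

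The results are restricted to ONEMAX, to subpopulations of constant size, and to the migration rule of section 2. They do not cover a single large BGA population, where selection also acts between families. The constants and their dependence on $N$ and $\tau$ remain open, as does the extension to discrete recombination of continuous parameters.
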